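\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\1}{\mathbf 1}

\title{Minimax estimation of affine causal processes:\\ the joint cost of heavy tails, memory and outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider affine causal processes whose noise has $r\ge1$ moments and whose Lipschitz coefficients are $O(j^{-\ell})$, $\ell>1$. A proportion $\eps$ of the $n$ observations is replaced arbitrarily. We prove that, up to a logarithmic factor, the best rate of parameter estimation that can be guaranteed over this class is
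\[
n^{-1/2}+\Big(\eps+\frac1n\Big)^{\kappa},\qquad \kappa=\min\Big\{\ell-\frac1r\,,\ 1-\frac1{r(2\ell-1)}\Big\}.
\]
Without outliers the rate is exact, and it equals $n^{-1/2}$ if and only if $\ell\ge\frac12+\frac1r$. It is attained by a block-trimmed quasi-maximum likelihood estimator, which requires neither symmetry nor a density of the noise. When $\ell>\frac12+\frac1r$, this estimator stays asymptotically normal under a nearly maximal number of outliers.
\end{abstract}

\section{Introduction}

Our subject is the accuracy with which the parameter of a causal time series can be estimated when moments are few, memory fades slowly and some observations are wrong. The series is a stationary solution of
\begin{equation}\label{model}
X_t=M_{\theta_0}(X_{t-1},X_{t-2},\dots)\,\zeta_t+f_{\theta_0}(X_{t-1},X_{t-2},\dots),\qquad t\in\Z,
\end{equation}
in the following setting:
\begin{itemize}
\item the parameter $\theta_0$ is an unknown point of $\Theta\subset\R^d$;
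\item the $\zeta_t$ are i.i.d.\ with an unknown law $F$ having a moment of order $r\ge1$;
\item the functions $f_\theta$ and $M_\theta$ are known, and their Lipschitz coefficients in the $j$th variable are $O(j^{-\ell})$ for some $\ell>1$;
\item the sample $(Y_1,\dots,Y_n)$ differs from $(X_1,\dots,X_n)$ in at most $k=\eps n$ places. These places, and the values put there, may depend on the whole path of $X$.
\end{itemize}
The class \eqref{model}, studied in \cite{DW,BW}, contains the ARMA, AR($\infty$), GARCH, ARCH($\infty$), APARCH and ARMA-GARCH processes.

For clean data, Bardet and Wintenberger \cite{BW} showed that the Gaussian quasi-maximum likelihood estimator (QMLE) is asymptotically normal when $r\ge4$ and $\ell>3/2$. Bardet, Boularouk and Djaballah \cite{BBD} turned to the Laplacian QMLE in order to use fewer moments, to allow slower decay and to gain robustness. They proved consistency for $\ell>2/\min(r,2)$, and supported robustness by simulations. This leaves open how far these three aims can be pushed, and whether they conflict. The Laplacian QMLE does not settle the matter. In the model $X_t=\sigma\zeta_t$ it is a sample mean of absolute values, which a single outlier ruins.

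We answer the question by upper and lower bounds that agree up to a power of $\log(1/\eps)$. Both are governed by the exponent
\begin{equation}\label{kappa}
\kappa=\begin{cases}\ell-\dfrac1r&\text{if }\ell\le\dfrac12+\dfrac1r,\\[2mm]
1-\dfrac1{r(2\ell-1)}&\text{if }\ell\ge\dfrac12+\dfrac1r.\end{cases}
\end{equation}
Every model of the class can be estimated at the rate $n^{-1/2}+n^{-\kappa}+\eps^\kappa$, up to the logarithm, and there is a model in which no estimator does better. In a regular location--scale model with independent data, outliers cost $\eps$, however heavy the tails. Here $\kappa<1$ for all $r$ and $\ell$.

The exponent can be guessed as follows. With $r$ moments, a proportion $\eps$ of the genuine values can have size $\eps^{-1/r}$. Suppose they are replaced by ordinary values. Each one still shifts the next $L$ observations by as much as $\eps^{-1/r}L^{-\ell}$, and this cannot be detected when the shift is of order $L^{-1/2}$. A proportion $\eps L$ of the sample is then shifted. The resulting bias is $\eps\sqrt L$ with $L^{\ell-1/2}=\eps^{-1/r}$, which is the second line of \eqref{kappa}. If this $L$ exceeds $1/\eps$, the whole sample can be shifted by $\eps^{\ell-1/r}$, which is the first line. The most harmful outliers are therefore ordinary-looking values that conceal genuine extremes. The unobserved past acts like one more outlier of this kind.

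Section \ref{Def} defines the estimator and lists the assumptions. Section \ref{Main} states the theorems, compares them with earlier work and treats examples. The proofs are in Section \ref{Proofs}.

\section{Definition and assumptions}\label{Def}

We write $|\cdot|$ for Euclidean norms, $K_\theta=(f_\theta,M_\theta)$ and $z_{<t}=(z_{t-1},z_{t-2},\dots)$. For $x=(x_j)_{j\ge1}$ let
\[
N(x)=\sum_{j\ge1}j^{-\ell}|x_j|,\qquad w(x)=(1+N(x))^{-2}.
\]
All functions of $x$ are defined on $\{N<\infty\}$. We put $\Lambda=\log(e/\eps)$. When $k=0$, every term containing $\eps$ is read as zero.

\subsection{Definition of the estimator}

The contrast is a weighted Cauchy quasi-likelihood. For a sequence $z$, set
\[
q_t(\theta;z)=w(z_{<t})\,\gamma\big(z_t,f_\theta(z_{<t}),M_\theta(z_{<t})\big),\qquad
\gamma(u,f,M)=\log\frac{(u-f)^2+M^2}{M}.
\]
The estimator uses $r$, $\ell$, $k$ and a bound $B$ on $\|\zeta_0\|_r$. Let $\widetilde Y$ be the sample with its $2k$ entries of largest modulus replaced by $0$. Put
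\[
\nu=\min\Big\{1,\frac2{r(2\ell-1)}\Big\},\qquad L=\big\lceil\eps^{-\nu}\Lambda^{-1/\ell}\big\rceil\quad(L=1\text{ if }k=0),\qquad J=\lfloor n/L\rfloor,
\]
and cut $\{1,\dots,JL\}$ into consecutive blocks $I_1,\dots,I_J$ of length $L$. Start from any $\theta^{(0)}\in\Theta$ and from the point mass $F^{(0)}$ at $0$. For $i=1,\dots,i_n=\lceil\log_2n\rceil$, make the following pass.
\begin{itemize}
\item[(a)] With fresh randomness, draw $(y_t)_{t\le0}$ from the stationary solution of \eqref{model} with parameter $\theta^{(i-1)}$ and noise law $F^{(i-1)}$. Put $y_t=\widetilde Y_t$ for $1\le t\le n$.
\item[(b)] Discard the $6k$ blocks with the largest scores $|\sum_{t\in I_b}\nabla_\theta q_t(\theta^{(i-1)};y)|$. Let $\theta^{(i)}$ minimize over $\Theta$ the sum of $q_t(\theta;y)$ on the remaining blocks.
\item[(c)] Compute $\widehat\zeta_t=(y_t-f_{\theta^{(i-1)}}(y_{<t}))/M_{\theta^{(i-1)}}(y_{<t})$ for $1\le t\le n$. Let $F^{(i)}$ be the empirical law of these residuals after multiplication by $\min\{1,Bn/\sum_t|\widehat\zeta_t|\}$.
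\end{itemize}
The \emph{trimmed QMLE} is $\widehat\theta_n=\theta^{(i_n)}$. Ties are broken measurably. If $J<12k$ we simply take $\widehat\theta_n=\theta^{(0)}$.

When $\ell>3/2$, one may set $y_t=0$ for $t\le0$ and omit (c). In general a simulation of polynomial length is enough. Both variants are justified in Remark \ref{variants}.

\subsection{Existence and stationarity}

Fix constants $A\ge1$, $B>0$ and $\lambda\in(0,1)$. Two conditions bear on the model.
\begin{itemize}
\item {\bf Condition C1} (Regularity). The set $\Theta$ is compact and convex, and $\theta\mapsto K_\theta(x)$ is of class $\mathcal C^2$. For all $\theta,x,x'$, we have $M_\theta(x)\ge1/A$ and
\begin{gather*}
|K_\theta(x)|+|\partial_\theta K_\theta(x)|\le A(1+N(x)),\qquad |\partial^2_\theta K_\theta(x)|\le A(1+N(x))^2,\\
|K_\theta(x)-K_\theta(x')|\le A\,N(x-x'),\\
|\partial_\theta K_\theta(x)-\partial_\theta K_\theta(x')|\le A\,(1+N(x)+N(x'))\,N(x-x').
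\end{gather*}
\item {\bf Condition C2} (Contraction). Let $\alpha_j(f,\theta)$ and $\alpha_j(M,\theta)$ be the Lipschitz constants of $f_\theta$ and $M_\theta$ in $x_j$. For all $\theta\in\Theta$,
\[
\sum_{j\ge1}\big(\alpha_j(f,\theta)+B\,\alpha_j(M,\theta)\big)\le1-\lambda.
\]
\end{itemize}
The displayed bounds in C1 follow from the assumptions (A$_0$), (A$_1$), (A$_2$) of \cite{BBD} with coefficients $O(j^{-\ell})$. Condition C2 is their stationarity condition, taken uniformly on $\Theta$. The next statement is due to Doukhan and Wintenberger \cite{DW}.

\begin{proposition}\label{stat}
Assume C1 and C2. For any parameter in $\Theta$, any $r'\ge1$ and any i.i.d.\ noise with $\|\zeta_0\|_{r'}\le B$, equation \eqref{model} has a unique stationary solution in $L^{r'}$ such that $X_t$ is a function of $(\zeta_u)_{u\le t}$. It is ergodic, and $\|X_0\|_{r'}\le A(1+B)/\lambda$.
\end{proposition}

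The case $r'=1$ shows that step (a) is well defined.

\subsection{Assumptions required for the convergence of the trimmed QMLE}

Two further conditions bear on the pair $(\theta_0,F)$. Let $W=(\zeta_0-\ii)/(\zeta_0+\ii)$, a point of the unit circle.
\begin{itemize}
\item {\bf Condition C3} (Noise). We have $\|\zeta_0\|_r\le B$, $\E W=0$ and $|\E W^2|\le1-\lambda$.
\item {\bf Condition C4} (Identifiability). For all $\theta\in\Theta$,
\[
\E\big[w(X_{<0})^2\,|K_\theta(X_{<0})-K_{\theta_0}(X_{<0})|^2\big]\ge\lambda|\theta-\theta_0|^2 .
\]
\end{itemize}

The equation $\E W=0$ means $\E[\zeta_0/(1+\zeta_0^2)]=0$ and $\E[1/(1+\zeta_0^2)]=\frac12$. It fixes the location and scale of the noise. A symmetric noise with $\P(\zeta_0=0)<\frac12$ satisfies it after a unique rescaling, which in our examples is a reparametrization. Given $\E W=0$, the inequality $|\E W^2|<1$ excludes only two-point laws.

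A normalization by bounded functions is needed here. Under the convention $\E|\zeta_0|=1$, even the scale of an i.i.d.\ sample is uncertain by $\eps^{1-1/r}$, because a mass $\eps/2$ at $\pm\eps^{-1/r}$ can be hidden.

By compactness, C4 holds for some $\lambda>0$ under the two usual requirements. The first is that $K_\theta(X_{<0})=K_{\theta_0}(X_{<0})$ a.s.\ only for $\theta=\theta_0$. The second is that $\partial_\theta K_{\theta_0}(X_{<0})v=0$ a.s.\ only for $v=0$.

For a model satisfying C1 and C2, let $\mathcal P$ be the set of pairs $(\theta_0,F)$ satisfying C3 and C4. The minimax risk of the model is
\[
\mathcal R_n(k)=\inf_{\widetilde\theta}\ \sup_{(\theta_0,F)\in\mathcal P}\ \sup_Y\ \E\big|\widetilde\theta(Y_1,\dots,Y_n)-\theta_0\big| .
\]
The last supremum is over all random vectors $Y$ with $\#\{1\le t\le n:Y_t\ne X_t\}\le k$. Estimators may use auxiliary randomness independent of $(\zeta,Y)$.

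\section{Minimax rate and asymptotic normality of the estimator}\label{Main}

\subsection{Minimax rate and asymptotic normality}

We begin with a risk bound valid for every model of the class and every sample size.

\begin{theorem}\label{upper}
Let $r\ge1$ and $\ell>1$, and assume C1--C4. There is a constant $C$, depending only on $(r,\ell,A,B,\lambda,\Theta)$, such that for all $n\ge1$, all $0\le k\le n$ and every sample with at most $k=\eps n$ outliers,
\begin{equation}\label{up}
\E|\widehat\theta_n-\theta_0|\le C\big(n^{-1/2}+n^{-\kappa}+\eps^\kappa\log(e/\eps)\big).
\end{equation}
\end{theorem}

None of the exponents in \eqref{up} can be improved.

\begin{theorem}\label{lower}
Let $r\ge1$ and $\ell>1$. There are constants $A,B,\lambda,c>0$ and one model satisfying C1 and C2, of the form
\begin{equation}\label{locscale}
f_\theta(x)=\mu+g(x),\qquad M_\theta(x)=\sigma,\qquad\theta=(\mu,\sigma),
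\end{equation}
such that for all $n\ge1$ and $0\le k\le n$,
\[
\mathcal R_n(k)\ge c\,\big(n^{-1/2}+n^{-\kappa}+\eps^\kappa\log^{-4}(e/\eps)\big).
\]
This remains true if the noise is known to have a symmetric $\mathcal C^\infty$ density with compact support.
\end{theorem}

Note that $\kappa\ge\frac12$ if and only if $\ell\ge\frac12+\frac1r$. For clean data, this is therefore the exact condition for root-$n$ estimation throughout the class. Above this boundary, the limit law withstands outliers.

\begin{theorem}\label{AN}
Assume C1--C4, with $\theta_0$ in the interior of $\Theta$ and $\ell>\frac12+\frac1r$. Let $k=k_n$ satisfy $\sqrt n\,\eps^\kappa\log(e/\eps)\to0$. Then, whatever the outliers,
\[
\sqrt n\,(\widehat\theta_n-\theta_0)\xrightarrow[n\to\infty]{\mathcal D}\mathcal N_d\big(0,\Omega^{-1}\Sigma\,\Omega^{-1}\big).
\]
Here $\Omega=\E\nabla^2q_0(\theta_0;X)$ is positive definite and $\Sigma$ is the covariance matrix of $\nabla q_0(\theta_0;X)$.
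\end{theorem}

This is the limit law one would obtain by minimizing the same contrast with clean data and the whole infinite past. By Theorems \ref{lower} and \ref{AN}, the number of outliers compatible with root-$n$ inference over the class is $n^{1-1/(2\kappa)}$, up to logarithms.
\[
\begin{array}{c|ccccc}
(r,\ell)&(1,\,5/4)&(1,\,2)&(2,\,3/2)&(4,\,2)&r\text{ or }\ell\to\infty\\\hline
\kappa&1/4&2/3&3/4&11/12&1\\
\text{tolerable outliers}&\text{no root-}n\text{ rate}&n^{1/4}&n^{1/3}&n^{5/11}&n^{1/2}
\end{array}
\]

\subsection{Comments on these theorems}

Three lines of work are close to these results.
\begin{itemize}
\item The first is quasi-likelihood theory for \eqref{model}, in \cite{BW} and \cite{BBD}. Both papers assume clean data, and neither gives a lower bound. Theorem 3.3 of \cite{BBD} states asymptotic normality for $r\ge2$ and $\ell>1$, under symmetry and a density condition. We do not use it. Part 2/ of its proof needs the sum of the truncation errors to vanish, whereas only their average is shown to vanish. For $\ell<2$ that average can be of order $n^{1-\ell}$, which is the source of the familiar restriction $\ell>3/2$ (see \cite{RZ} for ARCH($\infty$) processes). Step (a) removes this bias. Theorem \ref{lower} shows that an error of order $n^{1/r-\ell}$ remains for every estimator.

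\item The second is robust estimation of particular time series. The spreading of an outlier through later residuals was analysed by Martin and Yohai \cite{MY}, and recently for subsample-based estimators in \cite{YS}. The estimators of \cite{MPY,MuY} limit this spreading in ARMA and GARCH models. Finite-sample bounds under corruption are given in \cite{BJKK} for autoregressions of finite order and in \cite{RT} for linear dynamical systems. These models have finite or geometric memory, which corresponds to the limit $\kappa\to1$.

\item The third consists of general robust methods for dependent data: $\rho$-estimators \cite{Le}, maximum mean discrepancy \cite{AFP} and median-of-means \cite{LT}. These compare marginal laws, or average functions of a bounded number of observations, so that an outlier spoils only a few terms. In a quasi-likelihood for \eqref{model} it spoils all later terms. Moreover, the usual median-of-means guarantee is of order $\sqrt\eps$, which is weaker than $\eps^\kappa$ as soon as $\ell>\frac12+\frac1r$.
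\end{itemize}
To our knowledge, neither the exponent \eqref{kappa} nor the boundary $\ell=\frac12+\frac1r$ has been obtained before.

Several ingredients are borrowed. The weight $w$ follows Ling \cite{Li}. The uniqueness of the Cauchy location--scale fit goes back to Copas \cite{Co}, and its treatment on the unit disc follows McCullagh \cite{Mc}. Alternating trimming and refitting is the concentration step of \cite{RV}, and trimming against an adversary is analysed for independent data in \cite{LM}. Lemma \ref{dep} uses Wu's coupling method \cite{Wu}. The lower bounds combine the two-point argument of robust statistics, as in \cite{CGR}, with moment matching, as in \cite{LNS}.

The results have limits. A logarithmic gap remains when $k>0$. Theorem \ref{lower} concerns the class as a whole, and an individual model may allow a better rate. We make no efficiency claim for the covariance in Theorem \ref{AN}.

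\begin{remark}[Unknown number of outliers]
Lepski's method removes the need to know $k$, at a logarithmic cost. Let $\Phi(k)$ be the bracket in \eqref{up}. For $k'$ equal to $0$, to $n$ or to a power of two below $n$, compute the estimator tuned for $k'$ and surround it by a ball of radius $\Phi(k')\log^2n$. Choose a point common to all balls with $k'\ge\widehat k$, where $\widehat k$ is as small as possible. By Markov's inequality, $\theta_0$ lies in all balls with $k'\ge k$ with probability at least $1-C/\log n$. On this event the error is at most $C\Phi(k)\log^2n$.
\end{remark}

\subsection{Examples}

In each example $\Theta$ is compact and convex, and the intercept of the volatility is bounded away from $0$. A sequence of $\mathcal C^2$ functions of $\theta$ is called \emph{$\ell$-regular} if these functions and their first two derivatives are $O(j^{-\ell})$, uniformly on $\Theta$.

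\medskip\noindent{\bf 1/ AR($\infty$)-TARCH($\infty$) processes.} Here
\[
f_\theta(x)=a_0+\sum_{j\ge1}a_jx_j,\qquad M_\theta(x)=b_0+\sum_{j\ge1}\big(b_j^+\max(x_j,0)+b_j^-\max(-x_j,0)\big),
\]
with $\ell$-regular coefficients and $b_j^\pm\ge0$.

\medskip\noindent{\bf 2/ ARMA-ARCH($\infty$) and ARMA-GARCH processes.} Here $X$ is an ARMA process, invertible for all $\theta\in\Theta$, with innovations $e_t=\sigma_t\zeta_t$ and $\sigma_t^2=c_0+\sum_{j\ge1}c_je_{t-j}^2$. We assume that $(\sqrt{c_j})$ is $\ell$-regular. This holds for every $\ell$ in a GARCH equation whose coefficients are bounded away from $0$ and whose lagged-variance coefficients have sum less than $1$.

\medskip\noindent{\bf 3/ APARCH processes.} Here $X_t=\sigma_t\zeta_t$ with
\[
\sigma_t^\delta=\omega+\sum_{i=1}^p\alpha_i(|X_{t-i}|-\gamma_iX_{t-i})^\delta+\sum_{j=1}^q\beta_j\sigma_{t-j}^\delta .
\]
The power $\delta\ge1$ is known. On $\Theta$ we assume $\alpha_i,\beta_j>0$, $|\gamma_i|<1$ and $\sum_j\beta_j<1$.

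\begin{proposition}\label{examples}
Condition C1 holds in Examples 1/--3/, so Theorems \ref{upper} and \ref{AN} apply to them under C2--C4. For ARMA-GARCH and APARCH processes every $\ell$ is admissible, so $\kappa$ can be taken arbitrarily close to $1$ even when $r=1$.
\end{proposition}

\noindent{\bf 4/ Linear processes.} The function $g$ in Theorem \ref{lower} is nonlinear. However, both the boundary $\ell=\frac12+\frac1r$ and the exponent above it already appear for moving averages.

\begin{proposition}\label{linear}
\leavevmode
\begin{enumerate}
\item Let $\ell\ge\frac12+\frac1r$. There are constants $A,B,\lambda,c>0$ with the following property. For every $\eps\in(0,1]$ there is an invertible moving average with known coefficients, of the form \eqref{locscale} and satisfying C1 and C2, for which $\mathcal R_n(k)\ge c\,\eps^\kappa\log^{-4}(e/\eps)$ whenever $k=\eps n$.
\item Let $X_t=\mu+\xi_t+b\sum_{j\ge1}j^{-\ell}\xi_{t-j}$, where $0<b\sum_jj^{-\ell}\le\frac13$ and the $\xi_t$ are Student variables with $r_0\in(1,2)$ degrees of freedom. This process belongs to the class for all $1\le r<r_0$. Suppose that only $\mu$ is unknown and that there are no outliers. Then for every $\beta>\ell-1/r_0$,
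\[
\liminf_{n\to\infty}\ \inf_{\widetilde\mu}\ \max_{\mu\in\{0,n^{-\beta}\}}\P\big(|\widetilde\mu-\mu|\ge n^{-\beta}/2\big)>0 .
\]
\end{enumerate}
\end{proposition}

\section{Proofs}\label{Proofs}

The positive constants $C,c$ depend only on $(r,\ell,A,B,\lambda,\Theta)$. We write $\E_t$ for the expectation given $(\zeta_u)_{u\le t}$. If $r<2$, put $s=r$. If $r\ge2$, fix $s\in(1,2)$ with $\ell-1/s>\frac12$. Set
\[
\tau_n=n^{-\min(\ell-1/s,\,2/3)},\qquad\pi_n=n^{-\min(\ell-1,\,3/4)},\qquad\rho_n=\tau_n+\eps^\kappa\Lambda .
\]
Then $\tau_n\le n^{-1/2}+n^{-\kappa}$, and $\tau_n=o(n^{-1/2})$ if $\ell>\frac12+\frac1r$. Moreover,
\begin{equation}\label{rates}
\frac1n\sum_{t=1}^nt^{1/s-\ell}\le C\tau_n,\qquad\frac1n\sum_{t=1}^nt^{1-\ell}\le C\pi_n,\qquad\pi_n\big(n^{1/s-1}+\eps^{1-1/r}\log n\big)\le C\rho_n .
\end{equation}
The last bound uses $\kappa\le\ell-1/r$ and, for $k\ge1$, $n^{1-\ell}\log n\le\eps^{\ell-1}k^{1-\ell}(\Lambda+\log k)\le C\eps^{\ell-1}\Lambda$. Since $\kappa=1-1/r+\nu(\ell-1)\le1-\nu/2$, the block length satisfies
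\begin{equation}\label{balance}
\eps^{1-1/r}L^{1-\ell}+\eps\sqrt{L\Lambda}\le C\eps^\kappa\Lambda,\qquad\eps L\le\eps+\Lambda^{-1/\ell}.
\end{equation}
We will use the von Bahr--Esseen inequality \cite{vBE}: martingale differences $d_i$ satisfy $\E|\sum_id_i|^s\le2\sum_i\E|d_i|^s$. Three lemmas about clean data come first.

\begin{lemma}\label{contrast}
(i) The derivatives $\nabla q_t$ and $\nabla^2q_t$ are bounded by $C$, and
\[
|\nabla q_t(\theta;z)-\nabla q_t(\theta;z')|\le C\big(|z_t-z'_t|+N(z_{<t}-z'_{<t})\big).
\]
(ii) We have $\E_{t-1}\nabla q_t(\theta_0;X)=0$ and
\[
\E_{t-1}\big[q_t(\theta;X)-q_t(\theta_0;X)\big]\ge c\,w(X_{<t})^2\,|K_\theta(X_{<t})-K_{\theta_0}(X_{<t})|^2 .
\]
\end{lemma}

\begin{proof}
(i) The first and second derivatives of $\gamma$ are bounded on $\{M\ge1/A\}$. By C1, the quantities $w|\partial_\theta K|$, $w|\partial_\theta K|^2$ and $w|\partial^2_\theta K|$ are bounded. This gives the first claim.

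If $N(x-x')\le1$, then $1+N(x')$ is within a factor $2$ of $1+N(x)$, and $|w(x)-w(x')|\le Cw(x)N(x-x')$. Hence, by C1, $w\,\partial_\theta K$ changes by at most $CN(x-x')$. If $N(x-x')>1$, the same holds by boundedness. Thus $\nabla q_t=\partial_{(f,M)}\gamma\cdot w\,\partial_\theta K$ is a product of bounded Lipschitz functions.

(ii) At the point $(f+M\zeta_0,f,M)$ we have $\partial_f\gamma=\mathrm{Im}\,W/M$ and $\partial_M\gamma=-\mathrm{Re}\,W/M$. This gives the first claim. We next show that, for $a\in\R$ and $b>0$,
\begin{equation}\label{growth}
\E\big[\gamma(\zeta_0,a,b)-\gamma(\zeta_0,0,1)\big]\ge\frac{1-|\E W^2|}{16}\cdot\frac{a^2+(b-1)^2}{a^2+(b+1)^2}.
\end{equation}
The last fraction is $|v|^2$, where $v=(a+\ii b-\ii)/(a+\ii b+\ii)$. We may assume $v\ne0$. Put $u=2|v|/(1+|v|^2)\in[|v|,1)$ and $\chi=\mathrm{Re}(W\bar v)/|v|\in[-1,1]$. A direct computation gives
\[
\gamma(\zeta_0,a,b)-\gamma(\zeta_0,0,1)=\log\frac{|W-v|^2}{1-|v|^2}=\log(1-u\chi)-\tfrac12\log(1-u^2).
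\]
The function $x\mapsto\log(1-ux)-u^2(1-x^2)/8$ is concave on $[-1,1]$, so it lies above its chord. Since $\E\chi=0$, we get
\[
\E\log(1-u\chi)\ge\tfrac12\log(1-u^2)+\tfrac18u^2(1-\E\chi^2).
\]
As $\E\chi^2\le(1+|\E W^2|)/2$, inequality \eqref{growth} follows.

Now apply \eqref{growth} conditionally, with $a=(f_\theta-f_{\theta_0})/M_{\theta_0}$ and $b=M_\theta/M_{\theta_0}$ evaluated at $X_{<t}$. By C1, $|v|^2\ge w|K_\theta-K_{\theta_0}|^2/(4A^2)$, which gives the second claim.
\end{proof}

\begin{lemma}\label{dep}
Let $X'$ be the solution obtained when $(\zeta_t)_{t\le0}$ is replaced by an independent copy.

(i) If $|\phi(x)-\phi(x')|\le N(x-x')$, then $\E|\phi(X_{<t})-\phi(X'_{<t})|\le Ct^{1/s-\ell}$ for $t\ge1$. In particular, $\E|X_t-X'_t|\le Ct^{1/s-\ell}$.

(ii) The variables $H_t=(1+|\zeta_t|)(1+N(X_{<t}))$ satisfy $\|H_t\|_r\le C$ and
\[
\E\Big|\frac1n\sum_{t=1}^nH_t-\E H_0\Big|\le Cn^{1/s-1}.
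\]
\end{lemma}

\begin{proof}
Let $X^\circ$ be the solution obtained when $\zeta_0$ alone is replaced by an independent copy. Put $c_j=\alpha_j(f,\theta_0)+B\alpha_j(M,\theta_0)\le Cj^{-\ell}$ and $d_t=\|X_t-X_t^\circ\|_s$. Then $d_0\le C$ and $d_t\le\sum_{j=1}^tc_jd_{t-j}$ for $t\ge1$. Hence $d_t\le C\sum_{m\ge1}c^{*m}_t$, where $c^{*m}$ is the $m$th convolution power. When $m$ positive integers add up to $t$, one of them is at least $t/m$. Therefore
\begin{equation}\label{renewal}
\sum_{m\ge1}c_t^{*m}\le C\sum_{m\ge1}m\,(t/m)^{-\ell}(1-\lambda)^{m-1}\le Ct^{-\ell}.
\end{equation}
It follows that $\|N(X_{<t}-X^\circ_{<t})\|_s\le Ct^{-\ell}$.

By stationarity, resampling $\zeta_{t-j}$, $j\ge0$, changes $\phi(X_{<t})$ and $H_t$ by at most $C(1+j)^{-\ell}$ in $L^s$. By Jensen's inequality, the same bound holds for the difference of their conditional expectations given two sets of innovations that differ only by $\zeta_{t-j}$.

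For (i), apply the von Bahr--Esseen inequality to the martingale $\E[\phi(X_{<t})\mid\zeta_u,\,u\ge1-j]$, $j\ge0$. This gives
\[
\big\|\phi(X_{<t})-\E[\phi(X_{<t})\mid\zeta_u,\,u\ge1]\big\|_s\le C\Big(\sum_{j\ge t}j^{-\ell s}\Big)^{1/s}\le Ct^{1/s-\ell}.
\]
The same holds for $X'$, with the same conditional expectation.

For (ii), the moment bound follows from Proposition \ref{stat}. Write $H_t-\E H_0=\sum_{j\ge0}(\E_{t-j}-\E_{t-j-1})H_t$. For fixed $j$ the summands are martingale differences in $t$. Their sum over $1\le t\le n$ thus has $L^s$ norm at most $Cn^{1/s}(1+j)^{-\ell}$, which is summable in $j$.
\end{proof}

\begin{lemma}\label{oracle}
Let $n/2\le n'\le n$ and $Q(\theta)=\frac1{n'}\sum_{t=1}^{n'}q_t(\theta;X)$. There are an event $\mathcal E$ with $\P(\mathcal E^c)\le C\tau_n$ and a variable $\Upsilon\ge0$ with $\E\Upsilon\le Cn^{-1/2}$ such that, on $\mathcal E$,
\[
Q(\theta)-Q(\theta_0)\ge c|\theta-\theta_0|^2-\Upsilon|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta .
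\]
\end{lemma}

\begin{proof}
Let $\Upsilon=\sup_\theta|\frac1{n'}\sum_t(\nabla q_t-\E_{t-1}\nabla q_t)(\theta;X)|$. The summands are martingale differences, uniformly bounded and uniformly Lipschitz in $\theta$. The Azuma--Hoeffding inequality and Dudley's entropy bound give $\E\Upsilon\le Cn^{-1/2}$.

For $\theta\ne\theta_0$, put $v=(\theta-\theta_0)/|\theta-\theta_0|$ and
\[
\phi_\theta(x)=\frac{w(x)^2|K_\theta(x)-K_{\theta_0}(x)|^2}{|\theta-\theta_0|^2}
=\Big|\int_0^1w(x)\,\partial_\theta K_{\theta_0+u(\theta-\theta_0)}(x)\,v\,du\Big|^2 .
\]
By Lemma \ref{contrast}(ii),
\[
Q(\theta)-Q(\theta_0)\ge c|\theta-\theta_0|^2\,\frac1{n'}\sum_{t=1}^{n'}\phi_\theta(X_{<t})-\Upsilon|\theta-\theta_0| .
\]
The functions $\phi_\theta$ are uniformly bounded, uniformly $N$-Lipschitz in $x$, and uniformly Lipschitz in $(\theta,v)$. So this family has a $\lambda/4$-net, for the supremum norm, with at most $C$ elements.

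Since $X'$ is independent of $X_{<1}$, Lemma \ref{dep}(i) gives $|\mathrm{Cov}(\phi_\theta(X_{<1}),\phi_\theta(X_{<t}))|\le Ct^{1/s-\ell}$. Hence the average of the $\phi_\theta(X_{<t})$ has variance at most $C\tau_n$. Its mean is at least $\lambda$ by C4. Let $\mathcal E$ be the event that this average exceeds $\lambda/2$ for each element of the net, and apply Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Since $\Theta$ is bounded, we may assume that $n$ exceeds a large constant and that $\eps$ is below a small one. By \eqref{balance}, we then have $JL\ge n/2$, and $p=k/J\le2\eps L$ is as small as we wish. Let $\mathcal W$ be the Wasserstein distance of order one, and set
\[
e_i=\E|\theta^{(i)}-\theta_0|,\qquad\omega_i=\E\,\mathcal W(F^{(i)},F).
\]
We will show that each pass contracts a suitable combination of $e_i$ and $\omega_i$.

\medskip\noindent1/ \emph{The cleaned sample.} For $1\le t\le n$ let $D_t=\widetilde Y_t-X_t$. The set $S=\{t:D_t\ne0\}$ has at most $3k$ elements. At least $k$ of the $2k$ erased values are genuine, so $k\max_t|\widetilde Y_t|^r\le\sum_t|X_t|^r$. By H\"older's inequality, $\sum_t|D_t|\le Ck^{1-1/r}(\sum_t|X_t|^r)^{1/r}$. Hence
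\begin{equation}\label{D}
\frac1n\sum_{t=1}^n\E|D_t|\le C\eps^{1-1/r}.
\end{equation}

\medskip\noindent2/ \emph{A stationary reference for pass $i$.} Write $\vartheta=\theta^{(i-1)}$ and $\delta=|\vartheta-\theta_0|+\mathcal W(F^{(i-1)},F)$. Note that $\delta\le C$. Let $\mathcal G$ be the $\sigma$-field generated by $\zeta$, $Y$ and the earlier passes.

Take i.i.d.\ uniform variables indexed by $t\le0$ and independent of $\mathcal G$. Let $\zeta^*_t$ and $\zeta'_t$ be their images under the quantile functions of $F^{(i-1)}$ and $F$. We may assume that $\zeta^*$ drives $(y_t)_{t\le0}$. Put $\zeta'_t=\zeta_t$ for $t\ge1$, and let $X'$ solve \eqref{model} with parameter $\theta_0$ and noise $\zeta'$. Then $(X,X')$ is as in Lemma \ref{dep}.

For $t\le0$, Condition C1 gives
\begin{align*}
|y_t-X'_t|\le{}&\sum_{j\ge1}\big(\alpha_j(f,\vartheta)+|\zeta_t^*|\,\alpha_j(M,\vartheta)\big)|y_{t-j}-X'_{t-j}|\\
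&+A(1+N(X'_{<t}))\big((1+|\zeta^*_t|)|\vartheta-\theta_0|+|\zeta^*_t-\zeta'_t|\big).
\end{align*}
Given $\mathcal G$, the pair $(y_t,X'_t)_{t\le0}$ is stationary and integrable. Also $\E[|\zeta_t^*|\mid\mathcal G]\le B$ and $\E[|\zeta_t^*-\zeta'_t|\mid\mathcal G]=\mathcal W(F^{(i-1)},F)$. Taking conditional expectations and using C2, we get $\E[|y_t-X'_t|\mid\mathcal G]\le C\delta$ for $t\le0$.

For $1\le t\le n$ we have $y_t-X'_t=D_t+X_t-X'_t$. Thus $N(y_{<t}-X'_{<t})\le N^{(1)}_t+N^{(2)}_t+N^{(3)}_t$, where
\[
N^{(1)}_t=\sum_{j<t}\frac{|D_{t-j}|}{j^{\ell}},\qquad N^{(2)}_t=\sum_{j<t}\frac{|X_{t-j}-X'_{t-j}|}{j^{\ell}},\qquad N^{(3)}_t=\sum_{j\ge t}\frac{|y_{t-j}-X'_{t-j}|}{j^{\ell}}.
\]
Lemma \ref{dep}(i), \eqref{rates} and the preceding bound give
\begin{equation}\label{N23}
\frac1n\sum_{t=1}^n\E\big[|X_t-X'_t|+N^{(2)}_t\big]\le C\tau_n,\qquad\E[N^{(3)}_t\mid\mathcal G]\le C\delta\,t^{1-\ell}.
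\end{equation}

\medskip\noindent3/ \emph{The effect of trimming.} Let $\Gamma_b(\theta)$ and $\widehat\Gamma_b(\theta)$ be the averages over $I_b$ of $\nabla q_t(\theta;X')$ and $\nabla q_t(\theta;y)$. Call a block \emph{bad} if it meets $S+\{0,\dots,L\}$, and \emph{good} otherwise. There are at most $6k$ bad blocks. Define
\[
\Delta=\frac1J\sum_{b\text{ good}}\sup_\theta|\widehat\Gamma_b(\theta)-\Gamma_b(\theta)|,\qquad
\Xi=\max_{\#\mathcal B=12k}\ \frac1J\sum_{b\in\mathcal B}|\Gamma_b(\theta_0)| .
\]
If $t$ lies in a good block, then $D_{t-j}=0$ for $0\le j\le L$. The sum of $N_t^{(1)}$ over such $t$ is therefore at most $CL^{1-\ell}\sum_t|D_t|$. By Lemma \ref{contrast}(i), \eqref{D}, \eqref{N23} and \eqref{balance},
\begin{equation}\label{Delta}
\E\Delta\le C\rho_n+C\pi_n(e_{i-1}+\omega_{i-1}).
\end{equation}
Each $\Gamma_b(\theta_0)$ is an average of $L$ bounded martingale differences, so $\E\exp(cL|\Gamma_b(\theta_0)|^2)\le2$. For $k\ge1$, Jensen's inequality yields
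\[
\exp\Big(cL\Big(\frac{\E\Xi}{12p}\Big)^2\Big)\le\frac1{12k}\sum_{b=1}^J\E\exp\big(cL|\Gamma_b(\theta_0)|^2\big)\le\frac1\eps .
\]
Consequently,
\begin{equation}\label{Xi}
\E\Xi\le C\eps\sqrt{L\Lambda}\le C\rho_n .
\end{equation}

Let $Q$ be the function of Lemma \ref{oracle}, computed from $X'$ with $n'=JL$. Let $\widehat Q$ be the sum minimized in (b), divided by $JL$. Then
\[
J(\nabla\widehat Q-\nabla Q)=\sum_{\text{kept and good}}(\widehat\Gamma_b-\Gamma_b)+\sum_{\text{kept and bad}}\widehat\Gamma_b-\sum_{\text{discarded or bad}}\Gamma_b .
\]
The first sum is bounded by $J\Delta$. The third has at most $12k$ terms, so it is bounded by $J\Xi+Ck|\theta-\theta_0|$.

For the second sum, recall that $6k$ blocks are discarded and at most $6k$ are bad. So each kept bad block $b$ can be matched with its own discarded good block $b'$. The trimming rule gives $|\widehat\Gamma_b(\vartheta)|\le|\widehat\Gamma_{b'}(\vartheta)|$. Since the Hessians are bounded,
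\[
|\widehat\Gamma_b(\theta)|\le|\Gamma_{b'}(\theta_0)|+|\widehat\Gamma_{b'}(\vartheta)-\Gamma_{b'}(\vartheta)|+C|\theta-\theta_0|+C|\vartheta-\theta_0| .
\]
Altogether, for every $\theta\in\Theta$,
\begin{equation}\label{key}
|\nabla\widehat Q(\theta)-\nabla Q(\theta)|\le2\Delta+2\Xi+Cp\,\big(|\theta-\theta_0|+|\vartheta-\theta_0|\big).
\end{equation}

Put $h=|\theta^{(i)}-\theta_0|$ and integrate \eqref{key} along the segment $[\theta_0,\theta^{(i)}]$. On $\mathcal E$,
\[
0\ge\widehat Q(\theta^{(i)})-\widehat Q(\theta_0)\ge ch^2-h\big(\Upsilon+2\Delta+2\Xi+Cph+Cp|\vartheta-\theta_0|\big).
\]
As $p$ is small, this gives $h\le\frac14|\vartheta-\theta_0|+C(\Upsilon+\Delta+\Xi)$. Outside $\mathcal E$ we use $h\le C$. Taking expectations, we obtain, for some constant $C_1$,
\begin{equation}\label{rec1}
e_i\le\tfrac14e_{i-1}+C_1\pi_n(e_{i-1}+\omega_{i-1})+C(n^{-1/2}+\rho_n).
\end{equation}

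\medskip\noindent4/ \emph{The law of the noise.} Let $F_n$ and $\widehat F_n$ be the empirical laws of the $\zeta_t$ and of the $\widehat\zeta_t$. The rescaling in (c) moves $\widehat F_n$ by $(\frac1n\sum_t|\widehat\zeta_t|-B)_+$, which is at most $\mathcal W(\widehat F_n,F)$. Hence
\begin{equation}\label{Wass}
\mathcal W(F^{(i)},F)\le\min\Big\{2B,\ 2\mathcal W(F_n,F)+\frac2n\sum_{t=1}^n|\widehat\zeta_t-\zeta_t|\Big\}.
\end{equation}
We have $\E\mathcal W(F_n,F)\le Cn^{1/s-1}$. This is trivial for $s=1$. For $1<s<2$, it follows by integrating the bound $\E|F_n(x)-F(x)|\le C\min(|x|^{-s},n^{-1/2}|x|^{-s/2})$ on the distribution functions.

Write $(\widehat f,\widehat M)=K_\vartheta(y_{<t})$ and $(f,M)=K_{\theta_0}(X'_{<t})$. Then
\[
\widehat\zeta_t-\zeta_t=\frac{y_t-X'_t+f-\widehat f}{\widehat M}+\zeta_t\frac{M-\widehat M}{\widehat M},\qquad
\frac{|M-\widehat M|}{\widehat M}\le A\min\{M,|M-\widehat M|\}.
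\]
Let $H'_t$ be the variable $H_t$ computed from $X'$. By C1,
\begin{multline}\label{res}
c\,|\widehat\zeta_t-\zeta_t|\le\Big(|D_t|+N^{(1)}_t+|X_t-X'_t|+(1+|\zeta_t|)N_t^{(2)}\Big)\\
+(1+|\zeta_t|)N^{(3)}_t+|\vartheta-\theta_0|H'_t+\min\{H'_t,|\zeta_t|N_t^{(1)}\}.
\end{multline}
We bound the averages over $t$ of these four terms.

The first average has mean at most $C(\eps^{1-1/r}+\tau_n)$. This follows from \eqref{D}, \eqref{N23} and the independence of $\zeta_t$ and $N_t^{(2)}$.

By \eqref{N23}, the second has mean at most $C\,\E[\delta\,n^{-1}\sum_t(1+|\zeta_t|)t^{1-\ell}]$. Center the variables $|\zeta_t|$, then use $\delta\le C$ and the von Bahr--Esseen inequality. This gives the bound $C\pi_n\E\delta+Cn^{1/s-1}$.

In the same way, Lemma \ref{dep}(ii) bounds the mean of the third by $Ce_{i-1}+Cn^{1/s-1}$.

The fourth vanishes if $k=0$. For $k\ge1$ it needs care, because the outliers may depend on later innovations. Put $T=\eps^{-1/r}$ and $V_u=\sum_{j\ge1}\min(1,j^{-\ell}|\zeta_{u+j}|)$. For nonnegative numbers,
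\[
\min(H,x)\le(H-T)_++\min(T,x),\qquad\min(T,Dx)\le(T+D)\min(1,x).
\]
Since $x\mapsto\min(T,x)$ is subadditive, we deduce
\[
\sum_{t=1}^n\min\{H'_t,|\zeta_t|N_t^{(1)}\}\le\sum_{t=1}^n(H'_t-T)_++\Big(3kT+\sum_{t=1}^n|D_t|\Big)\max_{1\le u\le n}V_u .
\]
Here $\E(H'_t-T)_+\le CT^{1-r}=C\eps^{1-1/r}$. Each $V_u$ is a sum of independent $[0,1]$-valued variables with bounded total mean, so $\E e^{V_u}\le C$. Therefore $\max_uV_u\le2\log n$ outside an event of probability at most $C/n$. On that exceptional event we use the bound $2B$ in \eqref{Wass}.

Collecting these estimates, we obtain
\begin{equation}\label{rec2}
\omega_i\le C\big(e_{i-1}+\pi_n\omega_{i-1}+\tau_n+n^{1/s-1}+\eps^{1-1/r}\log n\big).
\end{equation}

\medskip\noindent5/ \emph{Conclusion.} Put $z_i=e_i+4C_1\pi_n\omega_i$. Since $\pi_n\to0$, the bounds \eqref{rec1}, \eqref{rec2} and \eqref{rates} give $z_i\le\frac12z_{i-1}+C(n^{-1/2}+\rho_n)$ for large $n$. Thus
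\begin{equation}\label{final}
z_i\le C\big(2^{-i}+n^{-1/2}+\rho_n\big).
\end{equation}
Taking $i=i_n$ proves \eqref{up}.
\end{proof}

The lower bounds rest on two more lemmas. For two processes, let $\bar d(X,X')$ be the minimum of $\E\#\{1\le t\le n:X_t\ne X'_t\}$ over all couplings. It satisfies the triangle inequality.

\begin{lemma}\label{twopoint}
Let $X$ and $X'$ correspond to two elements of $\mathcal P$, with parameters $\theta$ and $\theta'$. Suppose they can be coupled so that, with probability $\varrho$, they differ at no more than $k$ of the times $1,\dots,n$. Then $\mathcal R_n(k)\ge\varrho|\theta-\theta'|/2$. One may take $\varrho=\frac12$ if $\bar d(X,X')\le k/2$.
\end{lemma}

\begin{proof}
Under the first law, report $X'$ on the event in question and $X$ otherwise. Under the second law, report $X'$. On that event the two samples coincide, so the two losses add up to at least $|\theta-\theta'|$. The last assertion is Markov's inequality.
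\end{proof}

The next lemma shows that a small sure shift can be imitated by rare, larger shifts.

\begin{lemma}\label{match}
Let $(P_u)_{u\in\R}$ be probability densities, smooth in $u$ as elements of $L^1$, with $\|\partial_u^qP_u\|_1\le(Dq^3)^q$ for all $q\ge1$. For an integer $R\ge1$ and $\eta\in(0,1]$, put
\[
h=\frac1{D(2R+1)^3},\qquad\alpha=\frac{\eta h}{4R}.
\]
There are random variables $U$ and $U'$, bounded by $(R+1)h$ and taking at most $2R$ nonzero values in all, such that
\[
\P(U\ne0)\le\eta,\qquad\P(U'\ne0)\le\eta,\qquad\|\E P_U-\E P_{\alpha+U'}\|_1\le\eta2^{-R}.
\]
\end{lemma}

\begin{proof}
Let $l_i$ be the Lagrange weights for interpolation at $\alpha$ from the nodes $ih$, $|i|\le R$. Put $y=\alpha/h\le\frac14$. Then $\sum_il_i=1$ and $l_0=\prod_{j=1}^R(1-y^2/j^2)>0$. Since $|\prod_{|j|\le R}(y-j)|\le y(R!)^2$, we have for $i\ne0$
\[
|l_i|\le\frac{y\,(R!)^2}{|y-i|\,(R+i)!\,(R-i)!}\le2y .
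\]
Hence $\sum_{i\ne0}|l_i|\le\eta$. Apply the interpolation error formula to $u\mapsto\int\phi P_u$, for all $|\phi|\le1$. It gives
\[
\Big\|P_\alpha-\sum_il_iP_{ih}\Big\|_1\le\frac{y\,(R!)^2}{(2R+1)!}\le\eta2^{-R}.
\]
Let $\bar l=\sum_il_i^+=1+\sum_il_i^-$. Take $U=ih$ with probability $l_i^+/\bar l$. Take $U'=0$ with probability $1/\bar l$, and $U'=ih-\alpha$ with probability $l_i^-/\bar l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
In this proof $L$ denotes the duration of the effect of a shock.

\medskip\noindent1/ \emph{The models.} Put $c_\ell=(2\sum_jj^{-\ell})^{-1}$. We consider
\begin{equation}\label{hard}
X_t=\mu+g(X_{<t})+Z_t+G_t,\qquad g(0)=0,\qquad|g(x)-g(x')|\le c_\ell N(x-x').
\end{equation}
Here $(Z_t)$ and $(G_t)$ are independent i.i.d.\ sequences. The variable $Z_0$ has a fixed symmetric density and all moments. The shocks $G_t$ satisfy $\P(G_0\ne0)\le\eta$ with $\eta$ small, and $\|G_0\|_r\le C$.

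We first check that such processes belong to the class. Choose $\sigma_*$ so that $Z_0/\sigma_*$ satisfies $\E W=0$, and let $\Theta=[-2,2]\times[\sigma_*/2,2\sigma_*]$. By \eqref{growth}, the function $\E\gamma(Z_0,\cdot,\cdot)$ grows at least quadratically on $\Theta$ away from $(0,\sigma_*)$. Its gradient differs from that of $\E\gamma(Z_0+G_0,\cdot,\cdot)$ by at most $C\eta$. So a minimizer $(\mu_G,\sigma_G)$ of the latter function lies within $C\eta$ of $(0,\sigma_*)$, and it is a critical point. If $G_0$ is symmetric, minimizing over the scale alone gives a critical point with $\mu_G=0$.

The noise $\zeta_t=(Z_t+G_t-\mu_G)/\sigma_G$ therefore satisfies $\E W=0$. By continuity, $|\E W^2|$ stays bounded away from $1$. For $|\mu|\le1$, equation \eqref{hard} is then the model \eqref{locscale} with parameter $(\mu+\mu_G,\sigma_G)$. Conditions C1 and C2 are immediate. Condition C4 follows from $\E w(X_{<0})^2\ge(1+\E N(X_{<0}))^{-4}$. All the constants depend only on $r$ and $\ell$.

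\medskip\noindent2/ \emph{The law of $Z_0$ and the term $n^{-1/2}$.} Let $Z_0$ have density $\psi^2$, where $\psi(z)$ is proportional to $\exp(-1/(1-z^2))\1_{|z|<1}$. This function satisfies the classical bound $\|\psi^{(q)}\|_2\le(Cq^2)^q$. We claim that the densities $P_u(z)=\prod_{t=1}^L\psi^2(z_t-u)$ on $\R^L$ satisfy
\begin{equation}\label{smooth}
\|\partial_u^qP_u\|_1\le\big(C_2\sqrt L\,q^3\big)^q,\qquad q\ge1,
\end{equation}
with an absolute constant $C_2\ge2$.

Let $T_1,\dots,T_L$ be i.i.d.\ with the symmetric density $|\widehat\psi|^2/(2\pi)$. Plancherel's formula and Khintchine's inequality give
\[
\big\|\partial^q_u\sqrt{P_u}\big\|_2^2=\E(T_1+\dots+T_L)^{2q}\le(2qL)^q\,\E T_1^{2q}=(2qL)^q\|\psi^{(q)}\|_2^2 .
\]
The claim follows from Leibniz's rule and the Cauchy--Schwarz inequality.

Both functions $g$ constructed below vanish on $[-3,3]^{\mathbb N}$. So when $G=0$ the solution is $X_t=\mu+Z_t$. By \eqref{smooth} with $q=1$ and $L=n$, the samples with $\mu=0$ and $\mu=1/(C_2\sqrt n)$ can be made equal with probability $\frac12$. Lemma \ref{twopoint} gives $\mathcal R_n(k)\ge cn^{-1/2}$.

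From now on $m_0$ is a large constant. For $m\ge m_0$ we put $a_m=4^m$ and $\eta_m=a_m^{-r}$, and we often omit the index $m$. The windows $\{a_m<|x|<2a_m\}$ are disjoint. This lets a single function $g$ serve for all $n$ and $k$.

\medskip\noindent3/ \emph{The case $\ell\ge\frac12+\frac1r$.} Here $n^{-\kappa}\le n^{-1/2}$, so only the term in $\eps$ remains, and we may assume $k\ge1$. Let
\[
L=L_m=\lfloor a^{2/(2\ell-1)}\rfloor,\qquad R=\lceil\log_2L\rceil .
\]
The assumption on $\ell$ gives $\eta L\le1$. Apply Lemma \ref{match} to \eqref{smooth}, with $D=C_2\sqrt L$. The nonzero values $v_1,v_2,\dots$ of $U$ and $U'$ satisfy $|v_i|\le R^{-2}L^{-1/2}$. Moreover,
\begin{equation}\label{gap}
1\ge L\alpha\ge c\,\eta\sqrt L\,R^{-4}\ge c\,\eta^\kappa\log^{-4}(1/\eta).
\end{equation}

We now encode the value $v_i$ in the size of a shock. Put $a^{(i)}=a+ia/(2R+1)$. Let $\chi_m$ be the even continuous function that vanishes outside the $m$th window, equals $v_i$ where $||x|-a^{(i)}|\le3$, and is linear in between. If $m_0$ is large, its slope is at most
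\[
\frac{12}{Ra\sqrt L}\le\frac{12}R\,L^{-\ell}\le c_\ell L^{-\ell}.
\]
Writing $[\,\cdot\,]$ for the projection onto $[-1,1]$, define
\[
g(x)=\Big[\sum_{m\ge m_0}\sum_{j=1}^{L_m}\chi_m(x_j)\Big].
\]
Since the windows are disjoint, $g$ has the Lipschitz property required in \eqref{hard}.

Fix $m$, and let $(U_t)$ be i.i.d.\ copies of $U$. Put $G_t=0$ if $U_t=0$, and $G_t=\pm a^{(i)}$ with an independent fair sign if $U_t=v_i$. Then $\|G_0\|_r\le2$. For $|\mu|\le1$, the process
\[
X_t=\mu+Z_t+G_t+\Big[\sum_{j=1}^LU_{t-j}\Big]
\]
satisfies $|X_t-G_t|\le3$. Hence $\chi_m(X_t)=U_t$, while $\chi_{m'}(X_t)=0$ for $m'\ne m$. So $X$ is the stationary solution of \eqref{hard}. We take $\mu=0$ for $X$, and we define $X'$ in the same way from $U'$ with $\mu=L\alpha$.

We compare $X$ and $X'$ with processes in which the shocks are hidden:
\[
\bar X_t=Z_t+\sum_{j=1}^LU_{t-j},\qquad\bar X'_t=Z_t+\sum_{j=1}^L(\alpha+U'_{t-j}).
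\]
We have $\E(\sum_jU_{t-j})^2\le L^{-1}(L\eta+L^2\eta^2)\le2\eta$, so the projection is active with probability at most $2\eta$. Therefore $\bar d(X,\bar X)\le3n\eta$, and likewise $\bar d(X',\bar X')\le3n\eta$.

To pass from $\bar X$ to $\bar X'$, replace $U_u$ by $\alpha+U'_u$ for one index $u\in\{1-L,\dots,n-1\}$ at a time. At the step concerning $u$, condition on the shifts with other indices and on the $Z_t$ with $t\notin(u,u+L]$. The two vectors $(Z_t+U_u)_{u<t\le u+L}$ and $(Z_t+\alpha+U'_u)_{u<t\le u+L}$ have densities $\E P_U$ and $\E P_{\alpha+U'}$. By Lemma \ref{match}, they can be coupled to agree except with probability $\eta2^{-R}\le\eta/L$. No other coordinate changes. Each time $t$ is involved in $L$ steps, so $\bar d(\bar X,\bar X')\le n\eta$.

Thus $\bar d(X,X')\le7n\eta$. Choose the smallest $m\ge m_0$ with $\eta_m\le\eps/14$, so that $\eta_m\ge c\eps$. Lemma \ref{twopoint} and \eqref{gap} give $\mathcal R_n(k)\ge c\eps^\kappa\Lambda^{-4}$.

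\medskip\noindent4/ \emph{The case $\ell<\frac12+\frac1r$.} Now $\kappa=\ell-1/r$. Let $L_m=\lceil\eta^{-1}\rceil$ for even $m$, and $L_m=\lceil\eta^{-1}\log\eta^{-1}\rceil$ for odd $m$. Let $\chi_m:\R\to[0,1]$ be even, vanish outside the $m$th window, equal $1$ where $||x|-3a/2|\le3$, and have slope at most $4/a$. Put
\[
\mu_m=\tfrac14c_\ell\,a_mL_m^{-\ell}\le1,\qquad g(x)=\sum_{m\ge m_0}\mu_m\max_{j\le L_m}\chi_m(x_j).
\]
Again the Lipschitz property in \eqref{hard} holds because the windows are disjoint.

Fix $m$. Let $G_t=\pm3a/2$ with probability $\eta/2$ each, and $G_t=0$ otherwise. With $\mu=0$, the solution of \eqref{hard} is
\[
X_t=Z_t+G_t+\mu_m\1\{G_{t-j}\ne0\text{ for some }1\le j\le L\}.
\]
With $\mu=\mu_m$ and no shocks, the solution is $X'_t=Z_t+\mu_m$.

For odd $m$, $\P(X_t\ne X'_t)\le\eta+(1-\eta)^L\le2\eta$. If $k\ge1$, choose the smallest odd $m\ge m_0$ with $\eta_m\le\eps/4$. Lemma \ref{twopoint} gives $\mathcal R_n(k)\ge\mu_m/4\ge c\eps^\kappa\Lambda^{-\ell}$, which suffices because $\ell<3/2$.

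Finally, choose the smallest even $m\ge m_0$ with $\eta_m\le1/(2n)$. With probability at least $\frac12(1-e^{-1/2})$, there is no shock in $[1,n]$ and at least one in $[n-L,0]$. On this event $X=X'$ on $[1,n]$. Hence $\mathcal R_n(k)\ge c\mu_m\ge cn^{-\kappa}$ for all $k\ge0$.

All the noises used in 2/, 3/ and 4/ have symmetric $\mathcal C^\infty$ densities with compact support.
\end{proof}

\begin{proof}[Proof of Theorem \ref{AN}]
We use the notation of the proof of Theorem \ref{upper} for the last pass. The assumptions give $\rho_n=o(n^{-1/2})$, $p\to0$ and $JL/n\to1$. By \eqref{final}, $z_i=O(n^{-1/2})$ for $i\ge i_n-2$. Multiplying \eqref{rec2} by $\pi_n$ gives
\[
\pi_n\omega_{i_n-1}\le C\pi_nz_{i_n-2}+C\rho_n=o(n^{-1/2}).
\]
Hence $\E(\Delta+\Xi)=o(n^{-1/2})$, by \eqref{Delta} and \eqref{Xi}. With probability tending to one, $\widehat\theta_n$ is an interior point of $\Theta$, so that $\nabla\widehat Q(\widehat\theta_n)=0$. Then \eqref{key} gives $\nabla Q(\widehat\theta_n)=o_\P(n^{-1/2})$.

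The function $Q$ is computed from a process with the law of $X$. The Hessians $\nabla^2q_t$ are bounded and continuous in $\theta$, so the uniform ergodic theorem gives
\[
\nabla Q(\widehat\theta_n)=\nabla Q(\theta_0)+(\Omega+o_\P(1))(\widehat\theta_n-\theta_0).
\]
The matrix $\Omega$ is positive definite by Lemma \ref{contrast}(ii) and C4. The $\nabla q_t(\theta_0;X)$ are bounded, stationary and ergodic martingale differences. Therefore $\sqrt n\,\nabla Q(\theta_0)$ converges in law to $\mathcal N_d(0,\Sigma)$, and the theorem follows.
\end{proof}

\begin{remark}\label{variants}
The simulated past enters the proofs of Theorems \ref{upper} and \ref{AN} only through $N_t^{(3)}$. If $y_t=0$ for $t\le0$, then \eqref{N23} holds with $1$ in place of $\delta$. The term $\pi_n(e_{i-1}+\omega_{i-1})$ becomes $\pi_n$, which is $o(n^{-1/2})$ when $\ell>3/2$, and part 4/ is not needed.

For any $\ell>1$, the simulation may instead be started from zeros at time $-n_1$. By \eqref{renewal}, this changes $y_t$, for $-n_1<t\le0$, by at most $C(t+n_1)^{1-\ell}$ in conditional mean. It thus adds at most $Cn_1^{1-\ell}$ to $\E[N^{(3)}_t\mid\mathcal G]$, which is negligible for $n_1\ge n^{1/(\ell-1)}$.
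\end{remark}

\begin{proof}[Proof of Proposition \ref{examples}]
Example 1/ is immediate.

In Example 2/, the function $f_\theta(x)$ and the past innovations $e_j(x)=\sum_{i\ge0}\psi_i(\theta)x_{j+i}$ are linear in $x$. Their coefficients and the derivatives of these decrease geometrically. Also, $M_\theta(x)$ is the Hilbert norm of
\[
v_\theta(x)=\big(\sqrt{c_0},\sqrt{c_1}\,e_1(x),\sqrt{c_2}\,e_2(x),\dots\big).
\]
This vector and its first two derivatives in $\theta$ are bounded at $x=0$ and $N$-Lipschitz in $x$. The norm has gradient $v/\|v\|$, which is bounded and Lipschitz away from the origin. So C1 follows from the chain rule.

For a GARCH equation, $c_j$ ($j\ge1$) decreases geometrically. It is a polynomial in the parameters, of degree at most $j$ and with nonnegative coefficients. Hence $|\partial^i_\theta c_j|\le Cj^ic_j$ for $i\le2$, and $(\sqrt{c_j})$ is $\ell$-regular for every $\ell$.

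In Example 3/, $M_\theta^\delta=b_0+\sum_jb_j|x_j|^\delta$, where $b_j=b_j^\pm(\theta)$ depends on the sign of $x_j$. As above, $b_j^\pm$ decreases geometrically and $|\partial^i_\theta b_j^\pm|\le Cj^ib_j^\pm$. Since $b_j^{1/\delta}|x_j|\le M_\theta$, we obtain for $i\le2$
\[
|\partial_\theta^iM_\theta^\delta|\le CM_\theta^{\delta-1}(1+N(x)),\qquad|\partial_{x_j}\partial_\theta^iM_\theta^\delta|\le Cj^{-\ell}M_\theta^{\delta-1}\quad(x_j\ne0).
\]
Again C1 follows from the chain rule.
\end{proof}

\begin{proof}[Proof of Proposition \ref{linear}]
1. Take $a,\eta,L,R$ as in part 3/ of the proof of Theorem \ref{lower}, and let the $Z_t$ be standard Gaussian. Define the filter
\[
(\mathcal Az)_t=z_t+b\sum_{j=1}^Lz_{t-j},\qquad b=c_1L^{-\ell},\quad c_1\le\tfrac12 .
\]
By the Neumann series, the coefficient of $\mathcal A^{-1}$ at lag $j\ge1$ is bounded by $b\sum_{i\ge j/L}(bL)^{i-1}\le4b\,2^{-j/L}$. This is at most $c_\ell j^{-\ell}$ if $c_1$ is a small constant. So $X=\mathcal A(\mu+Z+G)$ has the form \eqref{hard}, with $g$ linear.

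Let $v=\mathcal A^{-1}\1_{(u,u+L]}$. Its Euclidean norm $\|v\|$ does not depend on $u$ and is at most $2\sqrt L$. Given the component of $Z$ orthogonal to $v$, the sequence $\mathcal AZ$ is a fixed sequence plus a $\mathcal N(0,\|v\|^{-2})$ multiple of $\1_{(u,u+L]}$. The $q$th derivative of this Gaussian density has $L^1$ norm at most $\|v\|^q\sqrt{q!}$. So Lemma \ref{match} applies to its translates with $D=C_2\sqrt L$. The replacement argument then gives $\bar d(\bar X,\bar X')\le n\eta$, where $\bar X$ and $\bar X'$ are defined with $\mathcal AZ$ in place of $Z$.

For $X$, take $G=U/b$ and $\mu=0$. For $X'$, take $G=U'/b$ and $\mu=L\alpha/(1+bL)$. In both cases $|G_t|\le a/c_1$, so $\|G_0\|_r\le C$. The processes $X$ and $X'$ differ from $\bar X$ and $\bar X'$ only at the times of the shocks. Hence $\bar d(X,X')\le3n\eta$. By part 1/ of that proof, their location parameters differ by at least $L\alpha/2-C\eta$. This exceeds $L\alpha/4$ if $m_0$ is large. Lemma \ref{twopoint} and \eqref{gap} conclude.

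\medskip\noindent2. By \eqref{renewal}, the inverse filter has coefficients $O(j^{-\ell})$ at lags $j\ge1$. The sum of their moduli is at most $\frac12$. So the process belongs to the class.

Choose $\delta>0$ with $(1+\delta)(\ell-1/r_0)<\beta$, and an integer $q\ge1/\delta$. Put $n_1=\lceil n^{1+\delta}\rceil$ and $a=n_1^{1/r_0}$. Let $\mathcal E$ be the event that, for each $i=1,\dots,q$, exactly one time $t\in(-(2i+1)n_1,-2in_1]$ has $\xi_t\in[a,2a]$. Since $n_1\P(a\le\xi_0\le2a)$ has a positive limit, so does $\P(\mathcal E)$.

Condition on $\mathcal E$, on these $q$ times, which we write $-u_in_1$, and on all other $\xi_t$ with $t\le0$. Since $u_i\in[2i,2i+1]$, the Vandermonde system
\[
\sum_{i=1}^qd_iu_i^{-\ell-j}=\1_{j=0},\qquad0\le j<q,
\]
has a solution bounded uniformly in the $u_i$. By Taylor's formula, $\sum_id_i(u_i+x)^{-\ell}=1+O(x^q)$ on $[0,1]$.

Add $d_in^{-\beta}n_1^\ell/b$ to $\xi_{-u_in_1}$, for each $i$. These shifts are $o(a)$. The conditional densities on $[a,2a]$ are monotone and of order $1/a$, so the conditional law changes by $o(1)$ in total variation. For $1\le t\le n$, the effect on $X_t$ is
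\[
n^{-\beta}\sum_{i=1}^qd_i(u_i+t/n_1)^{-\ell}=n^{-\beta}+O(n^{-\beta-1}).
\]
Because the inverse filter is summable, the remainder is cancelled by shifting $\xi_1,\dots,\xi_n$ by amounts whose moduli sum to $O(n^{-\beta})$. This costs $O(n^{-\beta})$ in total variation.

Thus, given $\mathcal E$, the laws of the sample under $\mu=0$ and $\mu=n^{-\beta}$ are at total variation distance $o(1)$. The two samples can therefore be made equal with probability $\P(\mathcal E)-o(1)$, which proves the claim.
\end{proof}

\end{document}
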